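\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\Astar}{\mathcal A^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Balancing of Objectives in Stochastic Bandits:\\
A Lai--Robbins Theorem for Gini Welfare and Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A bandit learner with vector rewards is often judged by a piecewise linear concave function of its total reward. Examples are max--min fairness across objectives, the generalized Gini index, and bandits with knapsacks. Logarithmic regret is known for knapsacks under nondegeneracy conditions, but the best coefficient of $\log T$ has, to our knowledge, remained open for all three problems. We determine it for arbitrary bounded reward distributions. Following a recent approach to balanced sampling among Pareto optimal arms, we split the regret exactly into a cost of suboptimal pulls and an imbalance. Whenever the dual linear program has a unique solution, we show that the imbalance can be made $o(\log T)$. The optimal coefficient is then the Lai--Robbins constant of the scalar bandit obtained by weighting the objectives with that solution. One anytime policy attains it, even with several optimal mixtures of arms, and also has regret $O(\sqrt{KT\log T})$ on every instance. The uniqueness condition is sharp: without it, nondegenerate noise forces regret $\Omega(\sqrt T)$. As a consequence, we obtain the exact coefficient for bandits with any number of knapsacks and unknown random consumption.
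\end{abstract}

\section{Introduction}

For stochastic bandits with scalar rewards, the cost of learning is known exactly. Every reasonable policy has regret at least $(C-o(1))\log T$, for an explicit constant $C$ of the instance, and this is attainable \citep{lai85,bk96,honda10}. Many applications, however, produce a vector of outcomes and evaluate only its total. A recommender may have to serve several stakeholders fairly \citep{busa17,mehrotra20}, and a seller may have to earn revenue within several budgets \citep{bks18}.

Such criteria are not additive over time, and this changes what a good policy must do. Suppose that two arms have noisy rewards with means $(0.8,0.2)$ and $(0.2,0.8)$, and that we are judged by the smaller of our two totals. The best mixture is the uniform one. Yet drawing arms independently from it loses order $\sqrt T$, since the two totals drift apart. The learner must find the right arms and also correct the fluctuations along its own trajectory.

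The worst case is well understood. Regret $\widetilde O(\sqrt T)$ is attainable for knapsacks \citep{bks18}, for Lipschitz concave criteria \citep{ad14}, and for the generalized Gini index \citep{busa17}. Faster rates are known for smooth criteria \citep{bp17}. Among nonsmooth criteria, logarithmic regret has mainly been studied for knapsacks. \citet{ss21} treat one resource and a single optimal arm. \citet{fj15}, \citet{lsy21} and \citet{kk22} treat several resources under nondegeneracy conditions. Their coefficients depend on quantities such as the gap to a second-best basis of the linear program or the conditioning of the optimal basis, and are not matched by lower bounds. Exact constants are available when the costs of the arms are known \citep{bkk17,lkc19}, so that consumption involves neither learning nor noise. The general theory of instance optimality \citep{gl97,combes17,dong23} assumes additive rewards and does not cover the question.

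Our starting point comes from a different fairness problem. \citet{xu26} asks for equal sampling of the Pareto optimal arms, measured by a KL divergence at the end of the horizon. That work splits its terminal criterion exactly into dominated pulls and imbalance. It selects arms by their one-step gain, protects undersampled arms, and uses a drift argument to make the imbalance a lower-order term on stable instances. It sets aside fairness across objectives, which is our subject.

Carrying this approach over is not immediate. Sampling counts are under the learner's control, whereas reward totals are noisy and can be steered only through arms with unknown means. Whether an arm is suboptimal depends on unknown exchange rates between the objectives. Moreover, a policy that reacts strongly to an imbalance may use suboptimal arms to repair it, while one that reacts weakly lets it grow. We therefore ask:
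\begin{center}
\emph{What is the exact asymptotic cost of learning to balance several objectives?}
\end{center}

\paragraph{Main contributions.}
Let $w^\star$ be the optimal dual weights of the objectives, and let $\Delta_i$ be the gap of arm $i$ for the scalar reward $\ip{w^\star}{X}$. We call an instance stable if $w^\star$ is unique. On every stable instance, we show that the optimal regret is
\[
\Bigl(\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kappa_i}+o(1)\Bigr)\log T,
\]
where $\kappa_i$ is the usual minimal KL divergence for that scalar reward. Thus neither learning the weights nor balancing the objectives costs anything to first order. The coefficient contains no condition number, and the optimal mixture may be nonunique or degenerate.

The upper bound is attained by an anytime policy that also has worst-case regret $O(\sqrt{KT\log T})$. On unstable instances with nondegenerate noise, every policy has regret $\Omega(\sqrt T)$, so stability cannot be dropped. Finally, we obtain the same exact formula for bandits with knapsacks under hard budgets, against either the linear program or the best dynamic policy.

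\section{Problem Formulation}

There are $K\ge2$ arms. Arm $i$ has a distribution $P_i$, with mean $\mu_i$, on a known compact set $\X\subset\mathbb R^d$ whose convex hull has nonempty interior. The distributions are otherwise arbitrary, and coordinates may be dependent. Some arms may be declared \emph{known}, in which case their distributions are fixed and given to the learner. We use this option only for knapsacks.

At time $t$, the learner chooses $A_t$ and observes an independent draw $X_t\sim P_{A_t}$. We write $N_i(t)$ for the number of pulls of arm $i$ through time $t$, and $S_t=\sum_{s\le t}X_s$. The trajectory is evaluated by the welfare $f(S_T)$, where
\[
f(x)=\min_{w\in\W}\ip wx .
\]
Here $\W$ is a known polytope of weights, normalized so that $\ip we=1$ on $\W$ for some vector $e$. The probability simplex gives max--min welfare. The convex hull of the permutations of a probability vector gives the generalized Gini index. We assume that $\X$ and $\W$ lie in the Euclidean unit ball. This is a rescaling, and it affects only the constants in \eqref{eq:worst} and Theorem~\ref{thm:unstable}.

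Let $g(w)=\max_i\ip w{\mu_i}$. By the minimax theorem, the welfare of the best mixture $\pi$ of arms is
\[
v=\max_\pi f\Bigl(\sum_i\pi_i\mu_i\Bigr)=\min_{w\in\W}g(w).
\]
The regret is $R_T=Tv-\E f(S_T)$. The welfare is evaluated before the expectation is taken, so a policy cannot offset an unbalanced run by another run that is unbalanced in the opposite direction.

\begin{definition}
An instance is \emph{stable} if $g$ has a unique minimizer $w^\star$ on $\W$.
\end{definition}

Almost every collection of means is stable. Indeed, adding $x$ to all means changes the value to $\min_w\{g(w)+\ip wx\}$. This concave function of $x$ is differentiable almost everywhere, and each minimizer is a supergradient.

On a stable instance, let
\[
\Delta_i=v-\ip{w^\star}{\mu_i}\ge0,\qquad
\Astar=\{i:\Delta_i=0\},\qquad
\Psi_t=\ip{w^\star}{S_t}-f(S_t).
\]
We call the arms in $\Astar$ optimal, and $\Psi_t$ the \emph{imbalance}. For max--min welfare, $\Psi_t$ is the weighted average amount by which the totals exceed the smallest one.

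\begin{lemma}\label{lem:decomp}
On a stable instance, every policy satisfies $0\le\Psi_t\le2t$ and
\begin{equation}\label{eq:decomp}
R_T=\sum_{i\notin\Astar}\Delta_i\,\E N_i(T)+\E\Psi_T .
\end{equation}
\end{lemma}
\begin{proof}
The bounds follow from $\Psi_t=\max_{w\in\W}\ip{w^\star-w}{S_t}$. Conditioning on each selected arm gives $\E\ip{w^\star}{S_T}=Tv-\sum_i\Delta_i\E N_i(T)$, which proves the identity.
\end{proof}

This identity plays the role of the decomposition in \citet{xu26}. For knapsacks, \citet{lsy21} use a closely related bound in terms of reduced costs and leftover resources. Our task is to make the first term exactly optimal while making the second negligible.

For an unknown arm $i\notin\Astar$, define
\[
\kappa_i=\inf\bigl\{\KL(P_i\|Q):Q\text{ is a distribution on }\X,\ \E_Q\ip{w^\star}{X}>v\bigr\},
\]
with $\inf\varnothing=\infty$. For a known arm, set $\kappa_i=\infty$. Pinsker's inequality gives $\kappa_i>0$. Our constant is
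\[
C^\star=\sum_{i\notin\Astar}\Delta_i/\kappa_i .
\]
For max--min or Gini welfare with rewards in $[0,1]^d$, the same inequality gives $C^\star\le\sum_{i\notin\Astar}1/(2\Delta_i)$.

\section{Methodology}

We would like to select the arm with the largest one-step gain in welfare. Since $f$ is not smooth, we first smooth it, as in \citet{ad14}. Divide time into epochs $I_k=\{t_{k-1}+1,\ldots,t_k\}$, where $t_k=2^k-1$. For $k\ge1$, set
\[
\delta_k=2^{-k}k^{-2},\qquad
\Lambda_k=\log(K/\delta_k)>1,\qquad
\eta_k=\sqrt{\Lambda_k/2^k}.
\]
Given a center $c_k\in\W$, define
\[
f_k(x)=\min_{w\in\W}\Bigl\{\ip wx+\frac{\|w-c_k\|^2}{2\eta_k}\Bigr\}.
\]
Then $f\le f_k\le f+2/\eta_k$. The gradient of $f_k$ is the Euclidean projection $\Pi_\W(c_k-\eta_kx)$, which is $\eta_k$-Lipschitz. Hence, for $t\in I_k$,
\begin{equation}\label{eq:step}
f_k(S_t)-f_k(S_{t-1})\ge\ip{w_t}{X_t}-\frac{\eta_k}2,
\qquad w_t=\Pi_\W(c_k-\eta_kS_{t-1}).
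\end{equation}

The center matters. To avoid suboptimal arms, we need $w_t$ to stay near $w^\star$. With a fixed center, this generally requires an imbalance of order $1/\eta_k$. We therefore take $c_{k+1}$ to be the average of $w_t$ over epoch $k$. Shifting by a learned multiplier is known to reduce queue lengths in network control \citep{hn11,hlh14}. Here it must be learned from bandit feedback, to accuracy $O(\eta_k)$, without raising the leading exploration cost.

It remains to estimate the gain $\ip{w_t}{\mu_i}$. Let $X_{i,1},X_{i,2},\ldots$ be the successive observations of arm $i$, and let $\widehat\mu_{i,n}$ be the mean of the first $n$. Put
\[
M(w)=\max_{x\in\X}\ip wx,\qquad
b_k(n)=3\sqrt{\Lambda_k/n},\qquad
\ell_k(n)=\Lambda_k+1+d\log(n+1).
\]
Let $J_{k,i}(w,n)$ be the infimum of those $z$ for which some $\lambda\in[0,k]$ satisfies
\begin{equation}\label{eq:index}
\lambda(M(w)-z)<1,\qquad
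\sum_{s=1}^n\log\bigl(1+\lambda(z-\ip w{X_{i,s}})\bigr)>\ell_k(n).
\end{equation}
This is a dual form of the empirical KL-UCB index \citep{honda10,cappe13}, with a threshold that is valid for all $w$ at once. For a known arm, set $J_{k,i}(w,n)=\ip w{\mu_i}$. With $n=N_i(t-1)$, the gain is $+\infty$ if $n=0$, and otherwise
\begin{equation}\label{eq:gain}
G_{t,i}=\min\Bigl\{\ip{w_t}{\widehat\mu_{i,n}}+2b_k(n),\ \ J_{k,i}(w_t,n)+\frac1k\Bigr\}.
\end{equation}

Both entries are deliberately inflated. With high probability, the gain exceeds the true weighted mean by at least $\min\{b_k(n),1/k\}$. This surplus favors undersampled arms, much as the quota of \citet{xu26} does. It is too small to change the leading number of suboptimal pulls, but it gives every optimal arm a positive fraction of the rounds.

\begin{algorithm}[h]
\caption{Recentered gain sampling}\label{alg}
\begin{algorithmic}[1]
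\State Choose any $c_1\in\W$ and set $S_0=0$
\For{$k=1,2,\ldots$}
\For{$t\in I_k$}
\State Compute $w_t$ from \eqref{eq:step} and the gains from \eqref{eq:gain}
\State Pull $A_t\in\arg\max_iG_{t,i}$, breaking ties by index, and update $S_t$
\EndFor
\State Set $c_{k+1}=|I_k|^{-1}\sum_{t\in I_k}w_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantee}

We first bound the regret of Algorithm~\ref{alg} and apply the result to knapsacks. We then show that the constant cannot be improved and that stability is needed.

\subsection{Upper Bound}

\begin{theorem}\label{thm:main}
On every stable instance, Algorithm~\ref{alg} satisfies
\[
\lim_{T\to\infty}\frac{R_T}{\log T}=C^\star .
\]
Moreover, on every instance and for every $T\ge K$,
\begin{equation}\label{eq:worst}
R_T\le240\sqrt{KT\log T}.
\end{equation}
\end{theorem}

The two terms of the decomposition can be described separately.

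\begin{theorem}[Arm pulls and imbalance]\label{thm:parts}
On every stable instance, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For some $C>0$, we have $\Prob\{\min_{j\in\Astar}N_j(T)<T/C\}=o(1/T)$.
\item[(b)] For every $i\notin\Astar$, we have $\E N_i(T)/\log T\to1/\kappa_i$.
\item[(c)] For every $a>0$, we have $\E\max_{t\le T}\{\Psi_t-a(T-t)\}=o(\log T)$. In particular, $\E\Psi_T=o(\log T)$.
\end{enumerate}
\end{theorem}

We sketch the argument here and give the proof in Appendix~\ref{app:parts}. Stability makes $g$ grow linearly away from $w^\star$. Together with \eqref{eq:step}, this removes even a large imbalance within a bounded number of epochs. The same inequality then shows that the next center is within $O(\eta_k)$ of $w^\star$ and that every optimal arm is well sampled. From then on, a potential comparable to $\Psi_t$ has constant negative drift, except on logarithmically many exploratory rounds. Hence $w_t$ stays near $w^\star$, and suboptimal arms are pulled as in the scalar problem. Only the exploration in the last few epochs contributes to the final imbalance, and this amounts to $o(\log T)$ pulls.

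\subsubsection{Implications for bandits with knapsacks}

Here a pull yields a reward $\mathsf r\in[0,1]$ and a consumption vector $\mathsf c\in[0,1]^m$, with an unknown joint distribution and means $\bar{\mathsf r}_i,\bar{\mathsf c}_i$. One known idle arm yields and consumes nothing. The budgets are $T\mathsf b$ for a fixed $\mathsf b\in(0,1]^m$. Play ends after $T$ rounds or as soon as a budget is exceeded, in which case the last reward is discarded. The linear programming value per round is
\[
v=\min_{p\ge0}\Bigl\{\ip p{\mathsf b}+\max_i\bigl(\bar{\mathsf r}_i-\ip p{\bar{\mathsf c}_i}\bigr)\Bigr\}.
\]
The instance is stable if the minimizing price vector $p^\star$ is unique. Let $z^\star=\max_i(\bar{\mathsf r}_i-\ip{p^\star}{\bar{\mathsf c}_i})$. The gaps and divergences become
\[
\Delta_i=z^\star-\bar{\mathsf r}_i+\ip{p^\star}{\bar{\mathsf c}_i},\qquad
\kappa_i=\inf\bigl\{\KL(P_i\|Q):\E_Q[\mathsf r-\ip{p^\star}{\mathsf c}]>z^\star\bigr\},
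\]
where $Q$ ranges over distributions on $[0,1]^{1+m}$, and $\kappa_i=\infty$ for the idle arm.

\begin{corollary}[Knapsacks]\label{cor:bwk}
Measure regret against either $Tv$ or the best policy that knows the instance. There is a policy with regret $(C^\star+o(1))\log T$ on every stable instance. Conversely, any policy with regret $o(T^\zeta)$ on all stable instances, for all $\zeta>0$, has regret at least $(C^\star-o(1))\log T$ on each of them.
\end{corollary}

\subsection{Information-theoretic Lower Bounds}

\subsubsection{Stable instances}

As in \citet{xu26}, we ask a reasonable policy to perform well only on stable instances. The policy may be randomized and may know the horizon.

\begin{definition}
A policy is \emph{uniformly good} if $R_T=o(T^\zeta)$ for every stable instance and every $\zeta>0$.
\end{definition}

\begin{theorem}\label{thm:lower}
For every uniformly good policy, every stable instance and every $i\notin\Astar$,
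\[
\liminf_{T\to\infty}\frac{\E N_i(T)}{\log T}\ge\frac1{\kappa_i}.
\]
Consequently, $\liminf_{T\to\infty}R_T/\log T\ge C^\star$.
\end{theorem}

\subsubsection{Unstable instances}

When two weight vectors are optimal, correcting a fluctuation along their difference costs as much as leaving it in place. A similar loss is familiar from degenerate revenue management problems \citep{bw20}.

\begin{theorem}\label{thm:unstable}
Suppose that distinct $w,w'\in\W$ both minimize $g$, and let $\sigma^2=\min_i\operatorname{Var}_{P_i}\ip{(w-w')/2}{X}$. Every policy, even one that knows the instance, satisfies $R_T\ge\sigma^3\sqrt T/4$.
\end{theorem}

Thus, when all arms have nonsingular covariance matrices, logarithmic regret is possible exactly on the stable instances.

For an example, take max--min welfare and three arms with independent Bernoulli coordinates and means
\[
(\tfrac12+s,\tfrac12-s),\qquad(\tfrac12-s,\tfrac12+s),\qquad(\tfrac14,\tfrac14).
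\]
For $0<s<1/2$, we have $w^\star=(\frac12,\frac12)$, $\Delta_3=\frac14$ and $\kappa_3=\frac9{16}\log\frac95-\frac1{16}\log5$. Hence $C^\star\approx1.09$ for every such $s$, although the linear program becomes arbitrarily ill conditioned as $s\downarrow0$. At $s=0$, the regret is $\Omega(\sqrt T)$.

\section{Conclusion and AI Use Statement}

On stable instances, balancing several objectives has the same leading cost as a scalar bandit in which the correct weights are given. The result is asymptotic for a fixed instance, and the lower-order terms do depend on its conditioning. On unstable instances with nondegenerate noise, our bounds differ by a factor of order $\sqrt{\log T}$. We do not determine the optimal rate on unstable instances whose noise is degenerate, and we do not treat welfare functions that are not piecewise linear.

This manuscript, including its proofs, was produced by an AI system. It has not been refereed or machine-checked.

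\clearpage
\appendix

We begin with the sampling process, then derive the regret bounds and the result for knapsacks, and end with the lower bounds. The proof of Theorem~\ref{thm:lower} does not involve our algorithm, so we may use that theorem earlier. Besides standard concentration inequalities, we use three published facts.

\begin{enumerate}
\item[(F1)] Let $h$ be a maximum of finitely many affine functions on a polytope, with set of minimizers $W'$. There is $\gamma>0$ such that $h(w)\ge\min h+\gamma\operatorname{dist}(w,W')$ on the polytope \citep{hoffman52}.
\item[(F2)] Let $Y$ have law $\nu$ on $[a,b]$, and let $a<z<b$. The infimum of $\KL(\nu\|\nu')$ over laws $\nu'$ on $[a,b]$ with mean above $z$ equals $\max_{0\le\lambda\le1/(b-z)}\E\log(1+\lambda(z-Y))$ \citep{honda10,ghms22}.
\item[(F3)] Let $\Prob'$ be the law of the trajectory when $P_i$ is replaced by $Q$. Every event $E$ determined by the first $T$ rounds satisfies $\E N_i(T)\,\KL(P_i\|Q)\ge\Prob(E)\log(1/\Prob'(E))-\log2$ \citep{gms19}.
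\end{enumerate}

\section{Proofs}

\subsection{Proof for Arm Pulls and Imbalance}\label{app:parts}

Let $\mathcal H_t$ be the history through time $t$. Both $w_t$ and $A_t$ are determined by $\mathcal H_{t-1}$. Put $\omega_k=2^k\eta_k=\sqrt{2^k\Lambda_k}$, which is increasing in $k$ and satisfies $\omega_k\ge1/\eta_k$. Summing \eqref{eq:step} and using $f\le f_k\le f+2/\eta_k$ gives
\begin{equation}\label{eq:telescope}
f(S_t)-f(S_s)\ge\sum_{j=s+1}^t\ip{w_j}{X_j}-3\omega_k,\qquad t_{k-1}\le s\le t\le t_k.
\end{equation}

For $t\in I_k$ with $t>K$, write $b_{t,i}=b_k(N_i(t-1))$. Let $\mathcal E_t\in\mathcal H_{t-1}$ be the event that
\begin{equation}\label{eq:accurate}
\min\{b_{t,i},1/k\}\le G_{t,i}-\ip{w_t}{\mu_i}\le3b_{t,i}\qquad\text{for all }i.
\end{equation}
On this event,
\begin{equation}\label{eq:optimism}
v\le g(w_t)\le G_{t,A_t}\le\ip{w_t}{\mu_{A_t}}+3b_{t,A_t}.
\end{equation}
On every trajectory, $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and the Cauchy--Schwarz inequality give
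\begin{equation}\label{eq:bonus}
\sum_{t\in I_k,\,t>K}3b_{t,A_t}\le18\sqrt K\,\omega_k .
\end{equation}

\begin{lemma}\label{lem:conf}
On every instance, the event $\mathcal C_k=\bigcap_{t\in I_k,\,t>K}\mathcal E_t$ has probability at least $1-2\delta_k$.
\end{lemma}
\begin{proof}
We have $\E\|\widehat\mu_{i,n}-\mu_i\|\le n^{-1/2}$, and changing one observation changes this norm by at most $2/n$. By McDiarmid's inequality, it exceeds $b_k(n)$ with probability at most $e^{-2\Lambda_k}$. The union over all $i$ and $n\le2^k$ has probability at most $\delta_k$.

For the second entry of the gain, we use a mixture martingale as in \citet{akj21}, with the volume argument of \citet{blum99}. Fix an unknown arm $i$, and let
\[
\Theta=\{\theta:\|\theta\|\le k,\ 1+\ip\theta{\mu_i-x}\ge0\text{ for all }x\in\X\},\qquad
L_n(\theta)=\prod_{s\le n}\bigl(1+\ip\theta{\mu_i-X_{i,s}}\bigr).
\]
The set $\Theta$ is compact and convex, and contains the ball of radius $1/2$. The uniform average $\bar L_n$ of $L_n$ over $\Theta$ is a nonnegative martingale with mean one. For any $\theta_0\in\Theta$, the subset $\frac n{n+1}\theta_0+\frac1{n+1}\Theta$ has relative volume $(n+1)^{-d}$. On it, each factor of $L_n$ is at least $n/(n+1)$ times its value at $\theta_0$. Thus $\bar L_n\ge e^{-1}(n+1)^{-d}L_n(\theta_0)$. By Ville's inequality, with probability at least $1-\delta_k/K$,
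\[
\log L_n(\theta)\le\ell_k(n)\qquad\text{for all }n\text{ and all }\theta\in\Theta.
\]
If \eqref{eq:index} held for some $w\in\W$ and $z\le\ip w{\mu_i}$, then $\theta=\lambda w$ would belong to $\Theta$ and violate this bound. Hence $J_{k,i}(w,n)\ge\ip w{\mu_i}$ for all $w$ and $n$. This is also true of known arms. A union bound and \eqref{eq:gain} now give \eqref{eq:accurate}.
\end{proof}

For the rest of this subsection, fix a stable instance. By (F1), there is $\gamma\in(0,1]$ with
\begin{equation}\label{eq:sharp}
g(w)\ge v+\gamma\|w-w^\star\|\qquad\text{for all }w\in\W.
\end{equation}
Let $\V=\W-w^\star$ and $\psi(y)=\max_{u\in\V}\ip uy$. The function $\psi$ is $2$-Lipschitz, and $\Psi_t=\psi(-S_t)$. We need a potential that is comparable to $\psi$ and whose gradient points along the projection onto $\V$.

\begin{lemma}\label{lem:potential}
There are $\rho\in(0,1]$ and a function $H:\mathbb R^d\to[0,\infty)$, Lipschitz with constant $B=2/\rho$, with the following properties. For every $y$, writing $u=\Pi_\V(y)$ and $r=\min\{\rho,H(y)\}$,
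\begin{enumerate}
\item[(i)] $r\le\|u\|\le H(y)$;
\item[(ii)] $H(y)/B\le\psi(y)\le2H(y)$;
\item[(iii)] if $r>0$, then $H(y+z)\le H(y)+(\ip uz+\|z\|^2/2)/r$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\V$ is a polytope containing $0$, we can choose $\rho\in(0,1]$ so that $\V$ contains every vector of norm at most $\rho$ in the cone that it generates. Let
\[
\varphi(y)=\max_{u'\in\V}\{\ip{u'}y-\|u'\|^2/2\},\qquad
H(y)=\inf_{0<s\le\rho}\{\varphi(y)/s+s/2\}.
\]
The maximum is attained at $u$, and $\nabla\varphi(y)=u$ is $1$-Lipschitz. We have $H=\sqrt{2\varphi}$ if $\varphi\le\rho^2/2$, and $H=\varphi/\rho+\rho/2$ otherwise. When $r>0$, the infimum is attained at $s=r$. Using this same $s$ at $y+z$ proves (iii).

Since $0\in\V$, the projection satisfies $\ip{y-u}u\ge0$. Hence $\|u\|\le\sqrt{2\varphi(y)}\le H(y)$. If $\|u\|<\rho$, then $u$ can be lengthened slightly within $\V$, so $\ip{y-u}u=0$ and $H(y)=\|u\|$. This proves (i). The function $H$ is continuous, and wherever it is positive its gradient is $u/r$. This has norm $1$ if $r<\rho$ and at most $2/\rho$ otherwise, which gives the Lipschitz bound.

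For $u'\in\V$ and $0<s\le\rho$, the vector $su'/2$ lies in $\V$ and has norm at most $s$. Thus $\varphi(y)\ge s\ip{u'}y/2-s^2/2$, which gives $\psi\le2H$. Conversely, if $\|u\|\ge\rho$, then $\varphi(y)\ge\rho^2/2$ and $H(y)\le B\varphi(y)\le B\psi(y)$. If $0<\|u\|<\rho$, the vector $\rho u/\|u\|\in\V$ gives $\psi(y)\ge\rho\|u\|=\rho H(y)$. If $u=0$, then $H(y)=0$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parts}]
Constants may depend on the instance but not on $k$, $t$ or $T$. Unnumbered constants $C$ may change between lines. All statements concern sufficiently large $k$. Write $u_t=w_t-w^\star$ and $\Gamma_t=G_{t,A_t}-v$.

\emph{Step 1: removing an old imbalance.}
Let $\mathcal G_k$ be the event that $\mathcal C_k$ holds and
\[
\max_{t\in I_k}\Bigl|\sum_{j=t_{k-1}+1}^t\ip{u_j}{X_j-\mu_{A_j}}\Bigr|\le2\omega_k .
\]
Conditionally, each summand is centered and lies in an interval of length $4$. The maximal Azuma--Hoeffding inequality and Lemma~\ref{lem:conf} give $\Prob(\mathcal G_k^c)\le2\delta_k+2e^{-\Lambda_k}\le3\delta_k$.

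On $\mathcal E_t$, \eqref{eq:optimism} and \eqref{eq:sharp} imply
\begin{equation}\label{eq:gamma}
\Gamma_t\ge\gamma\|u_t\|,\qquad
\ip{u_t}{\mu_{A_t}}\ge\Gamma_t+\Delta_{A_t}-3b_{t,A_t}.
\end{equation}
By \eqref{eq:telescope}, $\Psi_t-\Psi_s\le3\omega_k-\sum_{j=s+1}^t\ip{u_j}{X_j}$. Combining this with \eqref{eq:bonus} and \eqref{eq:gamma}, we obtain on $\mathcal G_k$
\begin{equation}\label{eq:interval}
\Psi_t+\sum_{j=s+1}^t\Gamma_j\le\Psi_s+C_0\omega_k,\qquad t_{k-1}\le s\le t\le t_k,
\end{equation}
where $C_0=7+18\sqrt K$.

For $t_{k-1}\le t\le t_k$, let $y^k_t=c_k-w^\star-\eta_kS_t$. Then $u_t=\Pi_\V(y^k_{t-1})$ for $t\in I_k$, and
\begin{equation}\label{eq:shift}
|\psi(y^k_t)-\eta_k\Psi_t|\le2\|c_k-w^\star\|\le4 .
\end{equation}
Suppose that $\|u_t\|<\rho$ for some $t\in I_k$. Lemma~\ref{lem:potential} gives $H(y^k_{t-1})<1$ and $\psi(y^k_{t-1})\le2$. Thus $\Psi_{t-1}\le6/\eta_k\le6\omega_k$, and \eqref{eq:interval} gives $\Psi_{t_k}\le C_1\omega_k$, where $C_1=C_0+6$. If there is no such $t$, then $\sum_{t\in I_k}\Gamma_t\ge\gamma\rho2^{k-1}$. Since $\omega_k=o(2^k)$, in both cases
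\[
\Psi_{t_k}\le\max\{C_1\omega_k,\ \Psi_{t_{k-1}}-\gamma\rho2^{k-2}\}\qquad\text{on }\mathcal G_k .
\]
Fix an integer $L$ with $2^L\ge8/(\gamma\rho)$. Always $\Psi_{t_{k-L}}\le2^{k-L+1}\le\gamma\rho2^{k-2}$. Iterating the last display therefore yields
\begin{equation}\label{eq:erase}
\Psi_{t_k}\le C_1\omega_k\qquad\text{on }\mathcal G_{k-L+1}\cap\cdots\cap\mathcal G_k .
\end{equation}

\emph{Step 2: the center and the optimal arms.}
Suppose that $\mathcal G_k$ holds and $\Psi_{t_{k-1}}\le C_1\omega_k$. By \eqref{eq:interval}, the average of $\Gamma_t$ over $I_k$ is at most $2(C_0+C_1)\eta_k$. By \eqref{eq:gamma} and the definition of the center, $\|c_{k+1}-w^\star\|\le C\eta_k$.

For $j\in\Astar$, we have $\ip{w_t}{\mu_j}\ge v-\|u_t\|$. Hence \eqref{eq:accurate} and $G_{t,j}\le G_{t,A_t}$ give
\[
\min\{b_k(N_j(t_k)),1/k\}\le\min\{b_{t,j},1/k\}\le\Gamma_t+\|u_t\|\le(1+1/\gamma)\Gamma_t .
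\]
Average over $I_k$. Since $k\eta_k\to0$, we conclude that $b_k(N_j(t_k))\le C\eta_k$.

Note that $b_k(n)/\eta_k=3\sqrt{2^k/n}$ and $\eta_k\le\sqrt2\,\eta_{k+1}$. Call epoch $k$ \emph{ready} if
\[
\|c_k-w^\star\|\le C_2\eta_k\quad\text{and}\quad
3b_k(N_j(t_{k-1}))\le C_2\eta_k\ \text{ for all }j\in\Astar.
\]
We fix $C_2$ so large that the assumptions of this step make epoch $k+1$ ready. Define
\[
\mathcal O_k=\bigcap_{l=k-L-2}^k\mathcal G_l,\qquad\text{so that}\qquad\Prob(\mathcal O_k^c)\le C\delta_k .
\]
On $\mathcal O_k$, \eqref{eq:erase} applies at the ends of epochs $k-3$ and $k-2$, so epochs $k-1$ and $k$ are ready. In particular, $N_j(t_{k-1})\ge81\cdot2^k/C_2^2$ for all $j\in\Astar$. This proves (a).

\emph{Step 3: drift of the imbalance.}
Set $U^k_t=H(y^k_t)/\eta_k$. Its increments are at most $B$ in absolute value. In a ready epoch, Lemma~\ref{lem:potential}(ii) and \eqref{eq:shift} give
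\begin{equation}\label{eq:compare}
\Psi_t\le2U^k_t+2C_2,\qquad U^k_t\le B(\Psi_t+2C_2),\qquad t_{k-1}\le t\le t_k.
\end{equation}
Call round $t\in I_k$ \emph{regular} if $\mathcal E_t$ holds and $3b_{t,A_t}\le\Delta_{A_t}+C_2\eta_k$. This is determined by $\mathcal H_{t-1}$. On a regular round, \eqref{eq:gamma} gives $\ip{u_t}{\mu_{A_t}}\ge\gamma\|u_t\|-C_2\eta_k$.

Let $h=(2C_2+1)/\gamma$, and consider a regular round with $U^k_{t-1}>h$. For large $k$, the number $r=\min\{\rho,\eta_kU^k_{t-1}\}$ is at least $\eta_kh$. By Lemma~\ref{lem:potential}(i) and (iii),
\[
\E[U^k_t-U^k_{t-1}\mid\mathcal H_{t-1}]
\le\frac{-\gamma\|u_t\|+(C_2+1/2)\eta_k}{r}\le-\frac\gamma2 .
\]
Set $\xi_t=U^k_t-U^k_{t-1}$ on these rounds. Set $\xi_t=-\gamma/2$ on all other rounds, including those of the finitely many initial epochs. Then $|\xi_t|\le B$ and $\E[\xi_t\mid\mathcal H_{t-1}]\le-\gamma/2$ on every trajectory. As is standard in drift analysis \citep{hajek82}, consider
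\[
Z_t=\max_{0\le s\le t}\sum_{j=s+1}^t(\xi_j+\gamma/4)\ge0 .
\]
For $z>0$, the Azuma--Hoeffding inequality gives, uniformly in $t$,
\begin{equation}\label{eq:tail}
\Prob(Z_t\ge z)\le\sum_{n\ge1}\exp\Bigl(-\frac{(z+\gamma n/4)^2}{2nB^2}\Bigr)\le Ce^{-\gamma z/(4B^2)} .
\end{equation}

Let $F_k$ count the rounds $t\in I_k$ with $A_t\notin\Astar$ and $N_{A_t}(t-1)<81\Lambda_k/\Delta_{A_t}^2$. Always $F_k\le Ck$. If epoch $k$ is ready and $\mathcal C_k$ holds, every irregular round is counted by $F_k$. In that case, for $t\in I_k$,
\begin{equation}\label{eq:path}
U^k_t\le\max\Bigl\{h+B,\ U^k_{t_{k-1}}-\frac\gamma4(t-t_{k-1})\Bigr\}+Z_t+2BF_k .
\end{equation}
To verify this, note that an increment starting above $h$ equals $\xi_j$ if round $j$ is regular, and is at most $\xi_j+2B$ otherwise. If $U^k_s>h$ for all $s\in[t_{k-1},t]$, sum the increments from $t_{k-1}$. Otherwise, let $s$ be the last such time with $U^k_s\le h$. Either $s=t$, or $U^k_{s+1}\le h+B$ and we sum from $s+1$.

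Now work on $\mathcal O_k$, and apply \eqref{eq:path} at the end of epoch $k-1$. By \eqref{eq:erase} and \eqref{eq:compare}, the potential at the start of that epoch is $O(\omega_k)=o(2^k)$, so the second entry of the maximum is negative. Thus $\Psi_{t_{k-1}}\le C(1+Z_{t_{k-1}}+F_{k-1})$. Applying \eqref{eq:compare} and \eqref{eq:path} once more, in epoch $k$, gives
\begin{equation}\label{eq:final}
\Psi_t+U^k_t\le C\bigl(1+Z_t+Z_{t_{k-1}}+F_{k-1}+F_k\bigr),\qquad t_{k-1}\le t\le t_k,\quad\text{on }\mathcal O_k .
\end{equation}

\emph{Step 4: pulls of suboptimal arms.}
On $\mathcal O_k$, Lemma~\ref{lem:potential}(i) and \eqref{eq:final} give $\|u_t\|\le C\eta_k(k+Z_{t-1}+Z_{t_{k-1}})$ for $t\in I_k$. Since $1/\eta_k$ grows exponentially and $\sum_k2^k\delta_k<\infty$, \eqref{eq:tail} implies that, for every $\varepsilon>0$,
\begin{equation}\label{eq:summable}
\sum_{t>K}\Prob\bigl(\mathcal E_t^c\cup\{\|u_t\|>\varepsilon\}\bigr)<\infty .
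\end{equation}
Fix $i\notin\Astar$. If the arm is known, then $G_{t,i}\le v-\Delta_i+\|u_t\|+1/k$. By \eqref{eq:optimism} and \eqref{eq:summable}, its expected number of pulls is bounded.

Suppose that it is unknown. Write $Y=\ip{w^\star}X$ for $X\sim P_i$, and $M^\star=M(w^\star)\ge v$. We claim that
\begin{equation}\label{eq:dual}
\kappa_i\le\sup\bigl\{\E\log(1+\lambda(v-Y)):\lambda\ge0,\ \lambda(M^\star-v)<1\bigr\}.
\end{equation}
If $M^\star=v$, then $v-Y$ is nonnegative with positive mean, and the supremum is infinite. Otherwise, let $\nu$ be the law of $Y$. Take any law $\nu'$ on $[-1,M^\star]$ with mean above $v$ and $\KL(\nu\|\nu')<\infty$. Let $q$ be the density of its absolutely continuous part with respect to $\nu$. Form a distribution $Q$ from the measure $q(Y)P_i$ by placing the missing mass at a maximizer of $\ip{w^\star}\cdot$ on $\X$. Then $\E_Q\ip{w^\star}X>v$ and $\KL(P_i\|Q)\le-\E\log q(Y)=\KL(\nu\|\nu')$. Now (F2) proves \eqref{eq:dual}, since by concavity omitting the endpoint does not change the supremum.

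Fix $0<\kappa<\kappa_i$. By \eqref{eq:dual} and continuity, there are $\lambda,\varepsilon>0$ such that $\lambda(M^\star-v+3\varepsilon)<1$ and the bounded i.i.d.\ variables
\[
V_s=\log\bigl(1+\lambda(v-3\varepsilon-\ip{w^\star}{X_{i,s}})\bigr)
\]
have mean above $\kappa$. Let $T\in I_k$. Consider a round $K<t\le T$ in an epoch $l\ge\max\{\lambda,1/\varepsilon\}$, on which $\mathcal E_t$ holds and $\|u_t\|\le\varepsilon$. Put $n=N_i(t-1)$. If $\sum_{s\le n}V_s>\ell_k(n)$, then $z=v-2\varepsilon$ satisfies \eqref{eq:index} for $w_t$ in epoch $l$. Hence $G_{t,i}\le v-\varepsilon$, and arm $i$ is not pulled. Each value of $n$ precedes at most one pull, so \eqref{eq:summable} gives
\[
\E N_i(T)\le O(1)+\sum_{n\ge1}\Prob\Bigl(\sum_{s\le n}V_s\le\ell_k(n)\Bigr).
\]
For large $k$ and all $n\ge\Lambda_k/\kappa$, we have $\ell_k(n)\le n(\kappa+\E V_1)/2$. By Hoeffding's inequality, these terms have a bounded sum. Thus $\E N_i(T)\le\Lambda_k/\kappa+O(1)$. Since $\Lambda_k/\log T\to1$, letting $\kappa\uparrow\kappa_i$ yields
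\begin{equation}\label{eq:pulls}
\limsup_{T\to\infty}\frac{\E N_i(T)}{\log T}\le\frac1{\kappa_i}.
\end{equation}

\emph{Step 5: the final imbalance.}
Fix $a>0$ and let $T\in I_k$. Since $0\le\Psi_t\le2t$, only times $t\ge aT/(2+a)$ matter in (c). They lie in epochs $k-L',\ldots,k$, where $L'$ depends only on $a$. The event that $\mathcal O_l$ fails for one of these epochs contributes at most $CT\delta_k=o(1)$. By \eqref{eq:tail}, the quantities $\E Z_t$ and $\sum_{t\le T}\E[CZ_t-a(T-t)]_+$ are bounded. Hence \eqref{eq:final} gives
\begin{equation}\label{eq:recent}
\E\max_{t\le T}\{\Psi_t-a(T-t)\}\le C+C\sum_{l=k-L'-1}^k\E F_l ,
\end{equation}
where $C$ may now depend on $a$.

As $F_l\le Cl$, we first obtain $\E\Psi_T=O(\log T)$. With \eqref{eq:decomp} and \eqref{eq:pulls}, the regret is $O(\log T)$ on every stable instance, so the policy is uniformly good. Theorem~\ref{thm:lower} and \eqref{eq:pulls} now prove (b). Finally, (b) gives
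\[
\E F_l\le\sum_{i\notin\Astar}\bigl(\E N_i(t_l)-\E N_i(t_{l-1})\bigr)=o(l).
\]
Substituting this into \eqref{eq:recent} proves (c).
\end{proof}

\subsection{Proof for the Regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The limit follows from Lemma~\ref{lem:decomp} and Theorem~\ref{thm:parts}. For \eqref{eq:worst}, consider any instance and let $T\in I_k$. Summing \eqref{eq:telescope} over epochs gives
\[
R_T\le\sum_{t\le T}\E\bigl[v-\ip{w_t}{\mu_{A_t}}\bigr]+3\sum_{l\le k}\omega_l .
\]
Each term of the first sum is at most $2$. The first $K$ rounds contribute at most $2K$. The failure of $\mathcal C_l$ contributes at most $2|I_l|\cdot2\delta_l=2/l^2$. On $\mathcal C_l$, we apply \eqref{eq:optimism} and \eqref{eq:bonus}. Therefore
\[
R_T\le2K+4+21\sqrt K\sum_{l\le k}\omega_l\le2K+4+72\sqrt K\,\omega_k .
\]
For $T\ge K\ge2$, we have $2^k\le2T$ and $\Lambda_k\le5\log T$, which proves \eqref{eq:worst}.
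\end{proof}

\subsection{Proof for Knapsacks}

\begin{proof}[Proof of Corollary~\ref{cor:bwk}]
Let $\bar p=2/\min_j\mathsf b_j$. Take $X=(\mathsf r,\mathsf b-\mathsf c)$ and $\W=\{1\}\times[0,\bar p]^m$. Rescaling to the unit ball multiplies regret, gaps and imbalance by a common constant and leaves $\kappa_i$ unchanged, so we keep the original units. Then
\[
f(S_t)=\sum_{s\le t}\mathsf r_s-\bar p\sum_{j=1}^m\Bigl[\sum_{s\le t}\mathsf c_{s,j}-t\mathsf b_j\Bigr]_+ .
\]
Because of the idle arm, every optimal price satisfies $\ip p{\mathsf b}\le v\le1$ and thus lies in $[0,\bar p]^m$. Hence the two problems have the same $v$, the same stable instances and the same $C^\star$.

For the upper bound, run Algorithm~\ref{alg}. Let $\tau$ be the first round in which a budget is exceeded, or $T$ if there is none. If $\tau<T$, some consumption total exceeds $\tau\mathsf b_j$ by more than $(T-\tau)\mathsf b_j$. In all cases, the collected reward is therefore at least $f(S_\tau)+2(T-\tau)-1$. Using $v\le1$ and optional stopping, the regret against $Tv$ is at most
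\[
1+\E\bigl[\tau v-f(S_\tau)-(T-\tau)\bigr]
\le1+\sum_i\Delta_i\E N_i(T)+\E\max_{t\le T}\{\Psi_t-(T-t)\},
\]
where the right-hand side refers to the unstopped algorithm. By Theorem~\ref{thm:parts}, it equals $(C^\star+o(1))\log T$.

For the lower bound, extend any knapsack policy by idling after it stops. Each budget is exceeded by at most one, so $f(S_T)$ is at least the collected reward minus $m\bar p$. The knapsack regret against $Tv$ is thus at least $R_T-m\bar p$. The extended policy is uniformly good under the stated hypothesis, and Theorem~\ref{thm:lower} applies.

Finally, since $R_T\ge0$, the last comparison shows that no policy earns more than $Tv+m\bar p$ in expectation. Declaring every arm known makes $C^\star=0$, so an informed policy earns at least $Tv-o(\log T)$. The two benchmarks therefore differ by $o(\log T)$ on every stable instance.
\end{proof}

\subsection{Proofs for the Lower Bounds}

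\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $i\notin\Astar$ with $\kappa_i<\infty$, and let $\varepsilon>0$.

\emph{Step 1: a stable alternative.}
Choose $Q$ with $\E_Q\ip{w^\star}X>v$ and $\KL(P_i\|Q)\le\kappa_i+\varepsilon$. Replacing $Q$ by $(1-\alpha)Q+\alpha Q_0$ raises the divergence by at most $-\log(1-\alpha)$, whatever $Q_0$ is. Take $\alpha$ small, and let the mean of $Q_0$ range over the interior of the convex hull of $\X$. We obtain a nonempty open set of means $\mu'$, each satisfying $\ip{w^\star}{\mu'}>v$ and each realized with divergence at most $\kappa_i+2\varepsilon$. Fix one of them.

The function $g_{-i}(w)=\max_{j\ne i}\ip w{\mu_j}$ agrees with $g$ near $w^\star$. By convexity, $w^\star$ is its unique minimizer. Hence $g'=\max\{g_{-i},\ip\cdot{\mu'}\}$ has minimum $v'>v$. Let $W'$ be its polytope of minimizers. Every $w\in W'$ satisfies $\ip w{\mu'}=v'$, since otherwise a small step toward $w^\star$ would decrease $g'$.

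Choose a vertex $w'$ of $W'$ and a vector $z_0$ with $\ip{w-w'}{z_0}>0$ on $W'\setminus\{w'\}$. Put $z=z_0-\ip{w'}{z_0}e$, so that $\ip wz=\ip{w-w'}{z_0}$ on $\W$. Replace $\mu'$ by $\mu'+sz$ for a small $s>0$. The new dual objective equals $v'$ at $w'$ and exceeds $v'$ on the rest of $W'$. Outside $W'$, we have $\ip wz\ge-\|z\|\operatorname{dist}(w,W')$, so the new objective is at least
\[
g'(w)-s\|z\|\operatorname{dist}(w,W'),
\]
which exceeds $v'$ for small $s$ by (F1). We have obtained a stable instance with weights $w'$ and value $v'>v$. It differs only in arm $i$, with divergence at most $\kappa_i+2\varepsilon$. From now on, primes refer to this instance.

\emph{Step 2: change of measure.}
Let $E=\{N_i(T)\le\sqrt T\}$. Since $\E N_i(T)\le R_T/\Delta_i$, Markov's inequality gives $\Prob(E)\to1$.

Under the alternative, the variable $\Xi=\sum_j\Delta_j'N_j(T)+\Psi_T'$ is nonnegative and has mean $R_T'$. Write $D_T'=S_T-\sum_jN_j(T)\mu_j'$. Using $f(S_T)\le\ip{w^\star}{S_T}$,
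\[
\Xi=Tv'+\ip{w'}{D_T'}-f(S_T)\ge T(v'-v)-2N_i(T)+\ip{w'-w^\star}{D_T'} .
\]
The last term is a martingale with bounded increments. For large $T$, on $E$, either this term is below $-T(v'-v)/4$ or $\Xi\ge T(v'-v)/2$. By the Azuma--Hoeffding and Markov inequalities,
\[
\Prob'(E)\le e^{-T/C}+\frac{2R_T'}{T(v'-v)}=o(T^{-1+\zeta})\qquad\text{for every }\zeta>0 .
\]
Now (F3) gives $\liminf_T\E N_i(T)/\log T\ge(1-\zeta)/(\kappa_i+2\varepsilon)$. Let $\zeta,\varepsilon\downarrow0$. The regret bound follows from Lemma~\ref{lem:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Let $D_T=S_T-\sum_iN_i(T)\mu_i$ and $Y_T=\ip{(w-w')/2}{D_T}$. Since $g(w)=g(w')=v$,
\[
f(S_T)\le Tv+\min\{\ip w{D_T},\ip{w'}{D_T}\}=Tv+\ip{(w+w')/2}{D_T}-|Y_T| .
\]
As $\E D_T=0$, we obtain $R_T\ge\E|Y_T|$. The increments of the martingale $Y_t$ have conditional variance at least $\sigma^2$, so $\E Y_T^2\ge\sigma^2T$. They lie conditionally in intervals of length $2$, so $\Prob(|Y_T|>x)\le2e^{-x^2/(2T)}$ and $\E Y_T^4\le16T^2$. H\"older's inequality now gives
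\[
\E|Y_T|\ge\frac{(\E Y_T^2)^{3/2}}{4T}\ge\frac{\sigma^3\sqrt T}4 .\qedhere
\]
\end{proof}

\end{document}
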